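\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\maxRegret}{\operatorname{maxRegret}}
\newcommand{\OMV}{\operatorname{OMV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lot}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Dominant Strategies for Locating a Facility under Partial Information:\\
A Characterization and Optimal Randomized Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location of a facility on $[0,B]$ when each agent knows only an interval of length at most $\delta$ that contains her ideal point. An action is very weakly dominant if it is optimal for every point of that interval, whatever the others do. Menon and Larson showed that for any $\delta>0$, deterministic mechanisms with such actions do no better than ignoring the agents. In auctions, similar impossibilities hold even with randomization. We show that on a line, when agents minimize expected distance and the designer knows $\delta$, randomization restores dominant strategies, and we determine exactly which classical mechanisms it recovers. A strategyproof mechanism is a uniform limit, as $\delta\to0$, of mechanisms with very weakly dominant strategies if and only if the least cost that each coalition can secure for a location is a convex function of that location. We then find the optimal additive error relative to the minimax regret solution. It is $\delta/2$ for the average cost and, with at least two agents, $\max\{(B+\delta)/6,\delta/2\}$ for the maximum cost. When the agents have different known positive inaccuracies, we determine the optimal average cost error up to a constant factor. Finally, we show that the error cannot vanish with $\delta$ on trees with a branch point or in Euclidean balls of dimension $d\ge2$. For $d\geq7$, ignoring the agents is again optimal.
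\end{abstract}

\section{Introduction}

We consider the problem of placing one public facility on an interval $[0,B]$ without the use of money. Each agent $i\in[n]=\{1,\dots,n\}$ has an ideal location, and her cost is her distance from the facility. When agents know their ideal locations, many mechanisms make truthful reporting a dominant strategy. They include the median, its generalizations \cite{Mou80}, and randomized rules designed for the maximum cost \cite{PT13,GT17}.

These guarantees depend on agents knowing their own preferences exactly. Suppose that a town is placing a clinic, and that each resident can narrow her preferred site down only to a stretch of road of length $\delta$. The direct analogue of a dominant strategy is then an action that is best wherever in this stretch her ideal point turns out to be. This notion is called \emph{very weak dominance}. Menon and Larson \cite{ML19} introduced this model of facility location and proved that, however small $\delta>0$ is, no deterministic mechanism with such strategies improves on always building at $B/2$. Chiesa, Micali and Zhu \cite{CMZ12,CMZ15} had found a similar collapse in auctions, where it extends to randomized mechanisms. Both lines of work therefore turned to weaker solution concepts.

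We show that on a line the strong concept can be kept, provided that the designer knows $\delta$ and may randomize, and that agents minimize expected distance. Our main result identifies the part of the classical theory that survives. Take any strategyproof mechanism $F$, possibly randomized. For a coalition $S$ and reports $x_{-S}$ of the other agents, let
\[
V_S(t;x_{-S})=\inf_{y_S}\ \E_{p\sim F(y_S,x_{-S})}|t-p|
\]
be the least cost that $S$ can secure for the location $t$. Theorem~\ref{thm:char} says the following.
\begin{quote}
\emph{$F$ can be approximated arbitrarily well by mechanisms in which slightly uncertain agents have very weakly dominant strategies if and only if all the functions $V_S(\cdot\,;x_{-S})$ are convex.}
\end{quote}
The theorem assumes no continuity, anonymity or unanimity. The approximating mechanism is explicit, its incentives are exact, and for $\delta\le B/(16n)$ it changes every expected cost by at most $4\sqrt{n\delta B}$. The deterministic mechanisms that pass the test are precisely the generalized median rules. The randomized mechanisms for one facility of \cite{PT13,GT17} pass it too.

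We then ask how well such mechanisms can perform. As in \cite{ML19}, the \emph{error} is the amount by which the maximum regret of the chosen site exceeds the smallest possible maximum regret. We determine the optimal error exactly for both standard objectives. For the average cost we also determine it within a factor of $12$ when each agent has her own known inaccuracy $\delta_i>0$ (Theorem~\ref{thm:hetero}). Lastly, we show that on branching trees and in Euclidean balls of dimension at least two, the error stays bounded away from zero as $\delta\to0$. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
& Average cost & Maximum cost\\ \hline
Line, deterministic \cite{ML19} & $\frac B2$ & $\frac B2$\\ \hline
Line, randomized & $\frac\delta2$ [Thm.~\ref{thm:ac}] &
$\max\{\frac{B+\delta}6,\frac\delta2\}$ [Thm.~\ref{thm:mc}]\\ \hline
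Tree with three branches of length $r$, randomized &
\multicolumn{2}{c|}{$\ge \frac r3$ [Thm.~\ref{thm:tree}]}\\ \hline
Ball of diameter $B$ in $\mathbb R^d$, $d\ge2$, randomized &
\multicolumn{2}{c|}{$\ge\frac B2\sqrt{1-1/d}$, and $\frac B2$ if $d\ge7$ [Thm.~\ref{thm:ball}]}\\ \hline
\end{tabular}
\caption{Optimal error under very weak dominance, for $n\ge2$ and a known $\delta\in(0,B]$.}
\label{tab}
\end{table}

\subsection{Some questions and answers}

\textbf{Why can a lottery help?} If two intervals overlap, the outcomes of their dominant actions must have the same cost throughout the overlap. For deterministic outcomes this forces them to be equal, and a chain of overlaps makes the outcome constant. Two different lotteries, however, can have the same cost on a whole interval. For example, a fair lottery between $u$ and $u+\delta$ costs $\delta/2$ everywhere between these points.

\medskip\noindent\textbf{Are the assumptions needed?} The designer needs a bound on the inaccuracy, since a mechanism that accommodates all intervals has error at least $B/2$ (Lemma~\ref{lem:half} with $\delta=B$). The form of the cost also matters. With squared distance the impossibility persists under randomization (Appendix~\ref{app:disc}).

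\subsection{Related work}

\textbf{Mechanisms for partially informed agents.} The model and the performance measure are those of Menon and Larson \cite{ML19}. Besides their impossibility theorem, they give deterministic mechanisms for the weaker concept of minimax dominance. These have error at most $3\delta/4$ for the average cost and, when $\delta\le2B/3$, at most $B/4+3\delta/8$ for the maximum cost. They leave randomized mechanisms open, and they ask more broadly how performance depends on the quality of the agents' information. Very weak dominance for agents who know only a set of possible valuations was studied by Chiesa, Micali and Zhu \cite{CMZ12,CMZ15}. Our necessary condition starts from the overlap argument of these papers.

\medskip\noindent\textbf{Facility location with exact information.} Moulin \cite{Mou80} characterized the deterministic peak-based strategyproof rules for single-peaked preferences. With distance costs there are also discontinuous rules, which Mass\'o and Moreno de Barreda \cite{MM11} characterized. Procaccia and Tennenholtz \cite{PT13} initiated the study of approximation ratios. Golomb and Tzamos \cite{GT17} proved that $B/6$ is the optimal randomized additive error for the maximum cost, and the lower bound in Theorem~\ref{thm:mc} adapts their profiles. Using a lottery to equalize costs across an interval is the idea behind the Equal Cost mechanism of Fotakis and Tzamos \cite{FT16}. We borrow it in Sections~\ref{sec:ac} and~\ref{sec:mc}.

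\section{Preliminaries}

Agent $i$ has \emph{candidate locations} $K_i=[a_i,b_i]\subseteq[0,B]$, which contain her true location $\ell_i$. In the \emph{$\delta$-uncertain game}, $K_i$ may be any closed interval of length at most $\delta$, including a single point. In Section~\ref{sec:hetero} the bound is $\delta_i$ for agent $i$. We write $K=K_1\times\dots\times K_n$, and we call $K$ \emph{exact} if each $K_i$ is a point.

Let $\Lot$ be the set of lotteries (Borel probability measures) on $[0,B]$. The cost of $\mu\in\Lot$ at $t$ is $C(t,\mu)=\E_{p\sim\mu}|t-p|$. It is convex and $1$-Lipschitz in $t$. We compare lotteries by
\[
\dist(\mu,\nu)=\max_{t\in[0,B]}|C(t,\mu)-C(t,\nu)|.
\]

\subsection{Mechanisms, dominance, and implementation}

A mechanism consists of action sets $X_1,\dots,X_n$ and an outcome function $F\colon\prod_iX_i\to\Lot$. A strategy $s_i$ assigns an action to each possible $K_i$.

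\begin{definition}[very weak dominance]
A strategy $s_i$ is very weakly dominant if
\[
C\bigl(t,F(s_i(K_i),x_{-i})\bigr)\le C\bigl(t,F(x_i,x_{-i})\bigr)
\]
for every $K_i$, every $t\in K_i$, and all actions $x_i,x_{-i}$.
\end{definition}

A mechanism $F\colon[0,B]^n\to\Lot$ is \emph{strategyproof} if reporting one's location is very weakly dominant when $\delta=0$. This is the usual strategyproofness in expectation.

The two objectives are $AC(\ell,p)=\frac1n\sum_i|\ell_i-p|$ and $MC(\ell,p)=\max_i|\ell_i-p|$. For either objective $\Phi$, put
\[
\maxRegret(p,K)=\max_{\ell\in K}\Bigl(\Phi(\ell,p)-\min_{q}\Phi(\ell,q)\Bigr),
\qquad \OMV(K)=\min_p\maxRegret(p,K).
\]
The function $\maxRegret(\cdot,K)$ is $1$-Lipschitz, and $\OMV(K)=0$ when $K$ is exact.

\begin{definition}[implementation]
A mechanism implements $\Phi$ with error $\alpha$ if it has very weakly dominant strategies $s=(s_1,\dots,s_n)$ such that, for every $K$,
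\[
\E_{p\sim F(s(K))}\bigl[\maxRegret(p,K)\bigr]-\OMV(K)\le\alpha .
\]
The optimal error is the infimum of such $\alpha$ over all mechanisms.
\end{definition}

\textbf{Remark:} For deterministic mechanisms this is the implementation of $\alpha$-$\OMV_\Phi$ in \cite{ML19}. Our lower bounds allow arbitrary action sets.

\subsection{Properties of coalition costs}

For any mechanism and any $S\subseteq[n]$, define the \emph{coalition cost}
\[
V_S(t;x_{-S})=\inf_{y_S}C\bigl(t,F(y_S,x_{-S})\bigr).
\]
In particular $V_\emptyset(t;x)=C(t,F(x))$. Every $V_S$ is $1$-Lipschitz in $t$, being an infimum of nonnegative $1$-Lipschitz functions. Part (a) below is the interval version of partial group strategyproofness \cite{LSWZ10}.

\begin{lemma}\label{lem:V}
Suppose that a mechanism has very weakly dominant strategies $s$.
\begin{enumerate}[label=(\alph*)]
\item If $t\in K_i$ for all $i\in S$, then $C(t,F(s_S(K_S),x_{-S}))=V_S(t;x_{-S})$.
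\item If every agent's inaccuracy bound is positive, then every $V_S(\cdot\,;x_{-S})$ is convex.
\item If $s$ implements $AC$ or $MC$ with error $\alpha$, then $V_{[n]}(t)\le\alpha$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), start from any $y_S$ and replace the actions $y_i$ by $s_i(K_i)$ one at a time. No step raises the cost at $t$.

For (b), let $J$ be an interval whose length is at most the smallest inaccuracy bound. Give $J$ to every member of $S$. By (a), $V_S$ agrees on $J$ with the cost function of a single lottery. Thus $V_S$ is locally convex, and hence convex.

For (c), give $\{t\}$ to every agent. Under either objective the regret of $p$ is $|p-t|$. By (a), the error at this profile is $V_{[n]}(t)$.
\end{proof}

\begin{lemma}\label{lem:half}
For $\delta\in(0,B]$ and either objective, the optimal error is at least $\delta/2$.
\end{lemma}

\begin{proof}
Let $\mu$ be the outcome when all agents have $[0,\delta]$. By Lemma~\ref{lem:V},
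$2\alpha\ge V_{[n]}(0)+V_{[n]}(\delta)=C(0,\mu)+C(\delta,\mu)\ge\delta$.
\end{proof}

\section{Characterizing the mechanisms that tolerate partial information}

In this section we ask which strategyproof mechanisms can be repaired, by an arbitrarily small change, so as to serve slightly uncertain agents.

\begin{definition}[tolerance]
A strategyproof mechanism $F\colon[0,B]^n\to\Lot$ is tolerant if for every $\epsilon>0$ there are $\delta>0$ and $F'\colon[0,B]^n\to\Lot$ such that $F'$ has very weakly dominant strategies in the $\delta$-uncertain game and $\dist(F'(x),F(x))\le\epsilon$ for all $x$.
\end{definition}

\begin{theorem}\label{thm:char}
For a strategyproof mechanism $F\colon[0,B]^n\to\Lot$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ is tolerant.
\item For every $S\subseteq[n]$ and every $x_{-S}$, the function $V_S(\cdot\,;x_{-S})$ is convex.
\item For every $\delta\in(0,\frac B{16n}]$ there are a mechanism $F_\delta\colon[0,B]^n\to\Lot$ and a strategy $\sigma$, very weakly dominant for every agent in the $\delta$-uncertain game, such that
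\[
\dist(F_\delta(x),F(x))\le4\sqrt{n\delta B}
\quad\text{and}\quad
|\sigma(K_i)-t|\le4\sqrt{n\delta B}
\]
for all $x$, all $K_i$, and all $t\in K_i$.
\end{enumerate}
\end{theorem}

The main task is to derive (iii) from (ii). We design the cost function first and recover the lottery from it. Near agent $i$'s location, the cost should agree with an expression that does not involve her action. Each $V_S$ with $i\in S$ is such an expression. We therefore take the maximum of all coalition costs, with a small bonus for each member of the coalition. The bonus ensures that at every point, some maximizing coalition contains any given nearby agent. Condition (ii) makes this maximum convex, and after a correction at the boundary it is the cost function of a lottery.

\begin{proof}
Clearly (iii) implies (i). Suppose (i) holds. If $\dist(F'(x),F(x))\le\epsilon$ for all $x$, then the coalition costs of $F'$ and $F$ differ by at most $\epsilon$. By Lemma~\ref{lem:V}(b), each coalition cost of $F$ is therefore a uniform limit of convex functions. This gives (ii).

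Now assume (ii), and rescale so that $B=1$. Put
\[
\eta=2\sqrt{n\delta}\le\tfrac12,\qquad J=[-\eta,1+\eta],
\]
and let $\pi\colon J\to[0,1]$ be the nearest point map. For $x\in[0,1]^n$ and $z\in J$, write $c(z;x)=C(z,F(x))$, and let $\bar p(x)$ be the mean of $F(x)$.

\medskip\noindent\textbf{Step 1: a maximum over coalitions.}
Extend the coalition costs to $J$ by
\[
W_S(z;x_{-S})=V_S(\pi(z);x_{-S})+|z-\pi(z)|.
\]
The extension has slope $-1$ to the left of $0$ and slope $1$ to the right of $1$. Hence $W_S$ is convex and $1$-Lipschitz. Also $W_S\le W_\emptyset=c$. Define
\[
h(z;x)=\max_{S\subseteq[n]}\bigl\{W_S(z;x_{-S})-4\delta\,(n-|S|)\bigr\}.
\]
This function is convex and $1$-Lipschitz in $z$. Since $4\delta n=\eta^2$,
\begin{equation}\label{eq:sandwich}
c(z;x)-\eta^2\le h(z;x)\le c(z;x).
\end{equation}
We claim that
\begin{equation}\label{eq:flat}
|\pi(z)-x_i|\le2\delta\quad\Longrightarrow\quad
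h(z;x)\le h(z;x_i',x_{-i})\ \text{ for all }x_i'.
\end{equation}
To see this, let $i\notin S$ and $T=S\cup\{i\}$. Whatever the other agents do, the report $x_i$ minimizes the cost at the location $x_i$. Hence $V_S(x_i;x_{-S})=V_T(x_i;x_{-T})$. Both functions are $1$-Lipschitz in their first argument, so
\[
W_S(z;x_{-S})\le W_T(z;x_{-T})+2|\pi(z)-x_i|\le W_T(z;x_{-T})+4\delta .
\]
Thus the term of $T$ in $h(z;x)$ is at least the term of $S$, and the maximum is attained by a coalition containing $i$. That term does not depend on $x_i$, so it also appears in $h(z;x_i',x_{-i})$. This proves \eqref{eq:flat}.

\medskip\noindent\textbf{Step 2: recovering a lottery.}
Let $m(x)=(1-\eta)\bar p(x)+\eta/2\in[0,1]$, and define
\[
g_1(z;x)=(1-\eta)h(z;x)+\frac\eta2+\eta^2,\qquad
g_2(z;x)=|z-m(x)|,\qquad g=\max\{g_1,g_2\}.
\]
For $z\in[0,1]$, the bound $|z-\bar p|\le c$ and \eqref{eq:sandwich} give
\begin{equation}\label{eq:inside}
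g_2\le(1-\eta)|z-\bar p|+\eta\,\bigl|z-\tfrac12\bigr|
\le(1-\eta)c+\frac\eta2\le g_1 .
\end{equation}
At the two ends of $J$ we have $c(-\eta;x)=\bar p+\eta$ and $c(1+\eta;x)=1+\eta-\bar p$. Using $h\le c$, we obtain
\[
g_1(-\eta;x)\le m+\eta=g_2(-\eta;x),\qquad
g_1(1+\eta;x)\le1+\eta-m=g_2(1+\eta;x).
\]
So $g(\cdot\,;x)$ is convex and $1$-Lipschitz, and its values at the ends of $J$ sum to the length of $J$. By Claim~\ref{clm:potential} in Appendix~\ref{app:claim}, it is the cost function of a lottery $G(x)$ on $J$.

Let $\varphi(t)=(1+2\eta)t-\eta$, which maps $[0,1]$ onto $J$. Define $F_\delta(x)$ to be the image of $G(x)$ under $\varphi^{-1}$. Then $F_\delta(x)\in\Lot$, and
\begin{equation}\label{eq:newcost}
C(t,F_\delta(x))=\frac{g(\varphi(t);x)}{1+2\eta}.
\end{equation}

\medskip\noindent\textbf{Step 3: dominance.}
The interval $\varphi(K_i)$ has length at most $2\delta<1$. Set $\sigma(K_i)=0$ if it contains a negative point, and $\sigma(K_i)=1$ if it contains a point greater than $1$. Otherwise let $\sigma(K_i)$ be its left endpoint.

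Fix $x_{-i}$ and $t\in K_i$, and put $z=\varphi(t)$. In all cases $|\pi(z)-\sigma(K_i)|\le2\delta$. By \eqref{eq:flat}, the action $\sigma(K_i)$ minimizes $g_1(z;\cdot,x_{-i})$. We check that it also minimizes $g(z;\cdot,x_{-i})$.
\begin{itemize}
\item If $z\in[0,1]$, then $g=g_1$ at every action profile, by \eqref{eq:inside}.
\item If $z<0$, then $\sigma(K_i)=0$ and $g_2=m-z$. By strategyproofness, the report $0$ minimizes $C(0,F(x))=\bar p(x)$. So it minimizes $g_2$ as well as $g_1$.
\item If $z>1$, then $\sigma(K_i)=1$ and $g_2=z-m$. The report $1$ minimizes $C(1,F(x))=1-\bar p(x)$, so again it minimizes both terms.
\end{itemize}
By \eqref{eq:newcost}, $\sigma$ is very weakly dominant.

\medskip\noindent\textbf{Step 4: closeness.}
For $t\in[0,1]$, \eqref{eq:sandwich} and \eqref{eq:inside} give
\[
(1-\eta)c(t;x)+\frac\eta2\le g(t;x)\le(1-\eta)c(t;x)+\frac\eta2+\eta^2 .
\]
As $0\le c(t;x)\le1$ and $\eta\le\frac12$, it follows that $|C(t,G(x))-C(t,F(x))|\le\eta$. The map $\varphi^{-1}$ moves each point by at most $\eta$. Hence $\dist(F_\delta(x),F(x))\le2\eta=4\sqrt{n\delta}$. Finally, for $t\in K_i$,
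\[
|\sigma(K_i)-t|\le2\delta+|\pi(\varphi(t))-t|\le2\delta+\eta\le2\eta .\qedhere
\]
\end{proof}

\textbf{Remark:} Condition (ii) is also necessary under pointwise approximation. Consider mechanisms that ask for intervals, and in which truthful reporting is very weakly dominant for some positive inaccuracy. Suppose that their outcomes converge to those of $F$ at each exact profile. By Lemma~\ref{lem:V}(a) and (b), each coalition cost of $F$ is then a pointwise limit of convex functions. We also note that it is not enough to check (ii) for single agents (Appendix~\ref{app:disc}).

\subsection{Consequences for classical mechanisms}

A \emph{generalized median rule} \cite{Mou80} is a function $f\colon[0,B]^n\to[0,B]$ built from the reports and from constants in $[0,B]$ by finitely many maxima and minima. Such a rule is nondecreasing and $1$-Lipschitz in the maximum norm. For fixed $x_{-i}$, it projects $x_i$ onto a closed interval, because projections onto intervals are closed under maxima and minima. In particular, it is strategyproof.

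\begin{corollary}
A deterministic strategyproof mechanism is tolerant if and only if it is a generalized median rule.
\end{corollary}

\begin{proof}
A generalized median rule is continuous, so the outcomes available to a coalition form an interval. The coalition cost is the distance to this interval, which is convex.

Conversely, let $f$ be tolerant. Fix $x_{-i}$ and let $O$ be the set of outcomes available to $i$. By strategyproofness, $f(t,x_{-i})$ is a point of $O$ nearest to $t$. So $O$ is the zero set of the nonnegative convex function $V_{\{i\}}$, and it is a closed interval. Hence $f(\cdot,x_{-i})$ is the projection onto $O$, that is,
\[
f(x)=\max\bigl\{f(0,x_{-i}),\ \min\{x_i,f(B,x_{-i})\}\bigr\}.
\]
Applying this identity to each agent in turn expresses $f$ as a generalized median rule.
\end{proof}

The left-right-center mechanism \cite{PT13} picks each of the two extreme reports with probability $\frac14$ and their midpoint with probability $\frac12$. Its balanced version \cite{GT17} mixes it with the constant $B/2$.

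\begin{corollary}
Finite mixtures of tolerant mechanisms are tolerant. The left-right-center mechanism and its balanced version are tolerant.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:V}(a), $V_S(t;x_{-S})$ is the cost at $t$ when all members of $S$ report $t$. So the coalition costs of a mixture are the corresponding averages. For the left-right-center mechanism, $V_{[n]}=0$. If $S$ is nonempty and proper, and $l\le r$ are the extreme reports outside $S$, then $V_S(t;x_{-S})=\frac12\max\{t-l,r-t\}$. These functions are convex, as are the coalition costs of a constant mechanism.
\end{proof}

\section{Implementing the average cost objective}\label{sec:ac}

For generalized median rules there is a simpler repair, whose loss does not depend on $n$. To \emph{output the window} $[u,u+w]$ means to choose each of its endpoints with probability $\frac12$. The cost of this lottery at $t$ is
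\begin{equation}\label{eq:window}
\max\Bigl\{\frac w2,\ \Bigl|t-u-\frac w2\Bigr|\Bigr\}.
\end{equation}
Suppose that the width $w$ is fixed in advance. A location inside the window then has the least possible cost. To prove dominance, it suffices to show that an agent with a candidate location outside the window cannot move the window towards it.

\subsection{A common inaccuracy}

\textbf{The $f$-window mechanism.} Let $f$ be a generalized median rule. Given reports $[a_i,b_i]$, output the window $[u,u+\delta]$, where $u=\min\{f(a_1,\dots,a_n),B-\delta\}$.

\begin{lemma}\label{lem:window}
For $\delta\in(0,B]$, truthful reporting is very weakly dominant in the $f$-window mechanism. Moreover, the window contains $f(\ell)$ for every $\ell\in K$.
\end{lemma}

\begin{proof}
Write $a=(a_1,\dots,a_n)$. Fix the other agents' reports, and let $O$ be the interval onto which $f$ projects $a_i$. Let $t\in K_i$. If $t<u$, then $a_i<f(a)$. Thus $f(a)=\min O$, and agent $i$ cannot decrease $u$. If $t>u+\delta$, then $u<B-\delta$, so $f(a)=u<t-\delta\le a_i$. Thus $f(a)=\max O$, and she cannot increase $u$. This proves dominance.

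For $\ell\in K$ we have $a_i\le\ell_i\le a_i+\delta$ for all $i$. Therefore
$u\le f(a)\le f(\ell)\le\min\{f(a)+\delta,B\}=u+\delta$.
\end{proof}

\begin{theorem}\label{thm:ac}
For every $n\ge1$ and $\delta\in(0,B]$, the optimal error for the average cost is $\delta/2$. It is attained by the median-window mechanism.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:half}. For the upper bound, let $f$ be the median (the larger one if $n$ is even). For every $\ell\in K$, the convex function $AC(\ell,\cdot)$ is minimized at $f(\ell)$, which lies in the window. Projecting a point onto the window therefore increases none of these functions. So some minimizer $p_{opt}$ of $\maxRegret(\cdot,K)$ lies in the window. The error is at most $\E|p-p_{opt}|$, which equals $\delta/2$ by \eqref{eq:window}.
\end{proof}

\subsection{Agent-specific inaccuracies}\label{sec:hetero}

Now suppose that the designer knows a separate bound for each agent, with $B\ge\delta_1\ge\dots\ge\delta_n>0$. A poorly informed agent can be accommodated by widening the window, or she can be ignored. We show that the best compromise between these two options is optimal up to a constant factor. Define
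\[
H=\max\Bigl\{\min\Bigl\{\delta_j,\frac{jB}n\Bigr\}\ :\ j\in[n],\ n-j\text{ is even}\Bigr\}.
\]

\begin{theorem}\label{thm:hetero}
With known inaccuracies $B\ge\delta_1\ge\dots\ge\delta_n>0$, the optimal error for the average cost lies between $H/6$ and $2H$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Let $j$ be the number of agents with $\delta_i>H$. Since $H\ge\delta_n$, we have $j<n$. Ignore these agents, and run the median-window mechanism of width $H$ on the rest. Truthful reporting is very weakly dominant by Lemma~\ref{lem:window}.

Fix $\ell\in K$, and let $q$ be the median of the retained agents' true locations. Put $e=1$ if $n-j$ is odd and $e=0$ otherwise. Moving the facility from $q$ to $q'$ raises the retained agents' total cost by at least $e|q-q'|$. It lowers the ignored agents' total cost by at most $j|q-q'|$. So the regret of $q$ is at most $\max\{j-e,0\}B/n$. If $j-e\ge1$, then $n-(j-e)$ is even and $\delta_{j-e}>H$, so the definition of $H$ forces $(j-e)B/n\le H$. Thus $q$ has regret at most $H$. Both ends of the window are within $H$ of $q$, so they have regret at most $2H$.

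\medskip\noindent\textbf{Lower bound.} Consider a mechanism with error $\alpha$, and now let $j$ attain the maximum that defines $H$. Let $U=\{1,\dots,j\}$, and split the other agents into sets $A$ and $A'$ of equal size $k\ge0$. Put $x=(B-H)/2$ and $y=(B+H)/2$. Give $\{x\}$ to $A$, $\{y\}$ to $A'$, and $[x,y]$ to $U$. This is allowed because $H\le\delta_j$. The outcome $\mu$ satisfies $C(x,\mu)+C(y,\mu)\ge H$. By symmetry, assume that $C(x,\mu)\ge H/2$.

Keep the actions of $A'$ fixed, and let $V$ be the coalition cost of $A\cup U$. Lemma~\ref{lem:V}(a) gives $V(x)\ge H/2$. Applied to the exact profile with everyone at $y$, it gives $V(y)\le\alpha$. Next, take the exact profile with $A\cup U$ at $0$ and $A'$ at $y$. There the regret of $p$ is
\[
\frac{(k+j)p+k|p-y|-ky}{n}\ge\frac jn\,p,
\]
so $V(0)\le n\alpha/j$. Since $V$ is convex and $H\le jB/n$,
\[
\frac H2\le V(x)\le\frac Hy\,V(0)+\frac xy\,V(y)\le\frac{B+x}{y}\,\alpha\le3\alpha .\qedhere
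\]
\end{proof}

\textbf{Remark:} Without incentive constraints, the median of the interval midpoints has regret at most $\frac1n\sum_i\delta_i$, because passing to midpoints changes $AC$ by at most half this amount. Dominant strategies can cost much more. Let $n-j$ be even and $\gamma=j/n$. Suppose that $j$ agents have inaccuracy $\gamma B$ and the others have $\gamma^2B$. The mean inaccuracy is at most $2\gamma^2B$, but the optimal error is at least $\gamma B/6$.

\section{Implementing the maximum cost objective}\label{sec:mc}

Let $L_1$ and $L_n$ be the smallest and largest left endpoints in $K$, and let $R_1$ and $R_n$ be the smallest and largest right endpoints. The regret of $p$ at $\ell$ is its distance from $(\min_i\ell_i+\max_i\ell_i)/2$. As $\ell$ ranges over $K$, this midpoint ranges from $(L_1+L_n)/2$ to $(R_1+R_n)/2$. Hence, as shown in \cite{ML19},
\begin{equation}\label{eq:mc}
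\maxRegret(p,K)-\OMV(K)=|p-p_{opt}|,\qquad p_{opt}=\frac{L_1+R_1+L_n+R_n}4 .
\end{equation}

\textbf{The central-window mechanism.} Let $w=\max\{(B+\delta)/3,\delta\}\le B$. Output the window $[u,u+w]$, where
\[
u=\operatorname{median}\Bigl(L_1,\ R_n-w,\ \frac{B-w}2\Bigr).
\]
The first and third arguments are nonnegative, and the second and third are at most $B-w$. So the window lies in $[0,B]$. The mechanism commutes with the reflection $t\mapsto B-t$.

\begin{theorem}\label{thm:mc}
For every $n\ge2$ and $\delta\in(0,B]$, the optimal error for the maximum cost is $\max\{(B+\delta)/6,\delta/2\}$. It is attained by the central-window mechanism.
\end{theorem}

\begin{proof}
We use twice the fact that
\begin{equation}\label{eq:u}
u>L_1\quad\Longrightarrow\quad u=\min\{R_n-w,\ (B-w)/2\}.
\end{equation}

\noindent\textbf{Dominance.} Suppose that agent $i$ reports truthfully and that $t\in K_i$ lies outside the window. By reflection, assume $t<u$. Then $u>L_1$, and \eqref{eq:u} gives $R_n\ge u+w>t+\delta\ge b_i$. So $R_n$ is reported by another agent, and $i$ cannot decrease it. After any deviation by $i$, the second and third arguments of the median are still at least $u$. The window therefore cannot move left.

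\medskip\noindent\textbf{Upper bound.} By \eqref{eq:window} and \eqref{eq:mc}, the error is $w/2$ provided that $p_{opt}$ lies in the window. By reflection it suffices to show $p_{opt}\ge u$. This is clear if $u\le L_1$. Otherwise, \eqref{eq:u} and $3w\ge B+\delta$ give $R_n\ge u+w$ and $u\le(B-w)/2\le w-\delta/2$. Since $L_n\ge R_n-\delta$,
\[
p_{opt}\ge\frac{L_n+R_n}4\ge\frac{u+w-\delta/2}2\ge u .
\]

\noindent\textbf{Lower bound.} By Lemma~\ref{lem:half}, it remains to prove $\alpha\ge(B+\delta)/6$ for $\delta\le B/2$. Put $a=(2B-\delta)/6$. Give $[a,a+\delta]$ to agent $1$ and $[B-a-\delta,B-a]$ to all the others. Both intervals lie in $[0,B]$. The outcome $\mu$ satisfies
\[
C(a,\mu)+C(B-a,\mu)\ge B-2a=\frac{B+\delta}3 .
\]
If $C(a,\mu)\ge(B+\delta)/6$, replace agent $1$'s interval by $\{0\}$. By dominance, the cost at $a$ does not fall. The new profile has $p_{opt}=(2B-2a-\delta)/4=a$, so \eqref{eq:mc} gives the bound. Otherwise $C(B-a,\mu)\ge(B+\delta)/6$, and we replace the intervals of all the other agents by $\{B\}$. By Lemma~\ref{lem:V}(a), the cost at $B-a$ does not fall. The new profile has $p_{opt}=B-a$, and the bound follows again.
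\end{proof}

\section{Implementation beyond the line}

Our definitions make sense in any compact metric space, and parts (a) and (c) of Lemma~\ref{lem:V} hold there with the same proofs. In this section the candidate sets are the nonempty closed convex sets of diameter at most $\delta$ (on a tree, these are subtrees). If a mechanism implements either objective with error $\alpha$, then $V=V_{[n]}$ is $1$-Lipschitz and
\begin{equation}\label{eq:local}
0\le V\le\alpha,\qquad V=C(\cdot,\mu_Q)\ \text{ on every candidate set }Q,
\end{equation}
where $\mu_Q$ is the outcome when all agents have $Q$. On a line, $V$ can be a small constant. In the following spaces, \eqref{eq:local} forces it to grow.

\subsection{Trees}

With exact information, a median rule on a tree is strategyproof and minimizes the average cost (see \cite{SV02,AFPT10}). This guarantee is lost under any positive uncertainty.

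\begin{theorem}\label{thm:tree}
Suppose that a finite metric tree has three paths of length $r>0$ that leave a point $o$ in different directions. For every $n\ge1$, every $\delta>0$, and either objective, the optimal error is at least $r/3$.
\end{theorem}

\begin{proof}
Parametrize the paths by arc length as $\gamma_1,\gamma_2,\gamma_3$, and put $v(s)=\sum_jV(\gamma_j(s))$ for $s\in[0,r]$. The distance to a fixed point is convex along any path in a tree. By \eqref{eq:local}, $v$ is locally convex, and hence convex.

Let $Q$ be the ball of radius $\epsilon=\min\{\delta/2,r\}$ around $o$. For every site $p$, at least two of the three paths lead directly away from $p$. The sum of the distances from $p$ to the points $\gamma_j(s)$ therefore grows by at least $\epsilon$ between $s=0$ and $s=\epsilon$. Averaging over $p\sim\mu_Q$ gives $v(\epsilon)\ge v(0)+\epsilon$. By convexity, $3\alpha\ge v(r)\ge v(0)+r\ge r$.
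\end{proof}

\subsection{Euclidean balls}

Here \eqref{eq:local} yields a differential inequality. For the exact bound we use Hardy's inequality: if $d\ge3$ and $w$ is a compactly supported Lipschitz function on $\mathbb R^d$, then
\begin{equation}\label{eq:hardy}
\int|\nabla w|^2\,dt\ \ge\ \frac{(d-2)^2}4\int\frac{w^2}{|t|^2}\,dt .
\end{equation}
Comparing with a singular solution by means of \eqref{eq:hardy} is a known technique for elliptic equations \cite{BV97}. Dimension seven appears for the same reason in the study of $\Delta u=1/u$ \cite{Mea04}.

\begin{theorem}\label{thm:ball}
Let the space be a closed Euclidean ball of diameter $B$ in $\mathbb R^d$, where $d\ge2$. For every $n\ge1$, every $\delta>0$, and either objective, the optimal error is at least $\frac B2\sqrt{1-1/d}$. If $d\ge7$, it equals $B/2$ and is attained by always choosing the center.
\end{theorem}

\begin{proof}
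Center the ball at $0$ and put $R=B/2$. Choosing the center has error at most $R$, since both objectives are $1$-Lipschitz in the site.

Now consider a mechanism with error $\alpha$. Every interior point has a neighborhood on which $V(t)=\int|t-p|\,d\mu(p)$ for some lottery $\mu$. In particular, $V$ is convex. For $d\ge2$, the distributional Laplacian of $|t-p|$ is the locally integrable function $(d-1)/|t-p|$. By Fubini's theorem, on that neighborhood $\Delta V$ is the locally integrable function $(d-1)\int|t-p|^{-1}d\mu(p)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:pde}
V\,\Delta V\ge d-1\qquad\text{almost everywhere in the ball.}
\end{equation}
Since $V$ is Lipschitz and $\Delta V$ is locally integrable, mollifying the test function shows that
\begin{equation}\label{eq:parts}
\int\nabla V\cdot\nabla\zeta=-\int\zeta\,\Delta V
\end{equation}
for every Lipschitz $\zeta$ with compact support in the open ball. The same identity holds with $|t|$ in place of $V$.

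\medskip\noindent\textbf{The bound for $d\ge2$.} Taking $\zeta$ to be $V$ times a smooth test function in \eqref{eq:parts} gives
\[
\Delta(V^2)=2|\nabla V|^2+2V\Delta V\ge2(d-1)
\]
in the sense of distributions. So the continuous function $V(t)^2-\frac{d-1}d|t|^2$ is subharmonic. By the maximum principle, $0\le V(0)^2\le\alpha^2-\frac{d-1}dR^2$, as required.

\medskip\noindent\textbf{The bound for $d\ge7$.} Suppose that $\alpha<R$. Then $w(t)=\max\{V(t)-|t|,0\}$ is Lipschitz and has compact support in the open ball. By \eqref{eq:parts} and \eqref{eq:pde},
\begin{align*}
\int|\nabla w|^2&=\int\nabla(V-|t|)\cdot\nabla w
=\int w\Bigl(\frac{d-1}{|t|}-\Delta V\Bigr)\\
&\le(d-1)\int_{\{w>0\}}w\Bigl(\frac1{|t|}-\frac1V\Bigr)
=(d-1)\int_{\{w>0\}}\frac{w^2}{|t|\,V}
\le(d-1)\int\frac{w^2}{|t|^2}.
\end{align*}
The last step uses $V>|t|$ wherever $w>0$. For $d\ge7$ we have $(d-2)^2/4>d-1$, so \eqref{eq:hardy} forces $w=0$. In particular $V(0)=0$. The lottery that represents $V$ near $0$ is then the point mass at $0$, so $V(t)=|t|$ near $0$. By convexity, $V(t)\ge|t|$ on the whole ball. This contradicts $\alpha<R$.
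\end{proof}

\section{Conclusions}

On a line, small uncertainty about one's own location is compatible with dominant strategies, provided that the designer knows a bound on it and agents minimize expected distance. Convexity of the coalition costs determines exactly which strategyproof mechanisms can be retained. Two-point lotteries attain the optimal error for both standard objectives. On branching trees and in Euclidean balls of dimension at least two, even randomized mechanisms have an error that does not vanish with the uncertainty.

Several questions remain. We do not know whether the bound $4\sqrt{n\delta B}$ in Theorem~\ref{thm:char} can be made linear in $\delta$ or independent of $n$. We have not determined the optimal error in Euclidean balls of dimensions two to six. With several facilities, costs need not be convex in an agent's location, so a different characterization would be needed.

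\appendix

\section{Additional discussions}\label{app:disc}

\subsection{Why coalitions?}

We give a strategyproof mechanism that is not tolerant, although each single agent's coalition cost is convex. Let $n=2$ and $B=1$. Let $\mu$ put mass $\frac13$ on $0$ and $\frac23$ on $\frac34$, and let $\nu$ be its reflection about $\frac12$. Locations $t\le\frac12$ weakly prefer $\nu$, and the others weakly prefer $\mu$. Moreover,
\[
\max\{C(t,\mu),C(t,\nu)\}=\tfrac13+\tfrac13\bigl|t-\tfrac12\bigr|,
\]
which is the cost of the uniform lottery on $\{0,\frac12,1\}$.

Count a report of at most $\frac12$ as a vote for $\nu$, and any other report as a vote for $\mu$. If the votes agree, output that lottery. Otherwise output the uniform lottery on $\{0,\frac12,1\}$. The cost at any point is the larger of the costs of the two votes, so the mechanism is strategyproof. A single agent's coalition cost is the cost function of the other agent's vote, which is convex. However, $V_{\{1,2\}}=\min\{C(\cdot,\mu),C(\cdot,\nu)\}$ takes the values $\frac14,\frac13,\frac14$ at the points $\frac14,\frac12,\frac34$. It is not convex, so the mechanism is not tolerant.

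\subsection{Why expected distance?}

Suppose that the cost of $\mu$ at $t$ were $\E_{p\sim\mu}(t-p)^2$, and consider a mechanism with very weakly dominant strategies for some $\delta>0$. The proof of Lemma~\ref{lem:V}(a) still applies. So, with $V=V_{[n]}$, the function $V(t)-t^2$ is locally affine, and hence affine. It follows that
\[
V(0)+V(B)=2V(B/2)+B^2/2\ge B^2/2 .
\]
At one of the two endpoints, a unanimous exact profile therefore has expected cost at least $B^2/4$. This is the worst-case cost of always choosing $B/2$.

\section{An additional claim}\label{app:claim}

The following fact is standard in one-dimensional potential theory (see, e.g., \cite{Cha77}). We include its proof for completeness.

\begin{claim}\label{clm:potential}
Let $g\colon[a,b]\to\mathbb R$ be convex and $1$-Lipschitz, with $g(a)+g(b)=b-a$. Then there is a lottery $\mu$ on $[a,b]$ such that $g(t)=C(t,\mu)$ for all $t\in[a,b]$.
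\end{claim}

\begin{proof}
On $[a,b)$, the right derivative $g'_+$ is nondecreasing and right-continuous, and it takes values in $[-1,1]$. So there is a lottery $\mu$ on $[a,b]$ with $\mu([a,t])=(1+g'_+(t))/2$ for $t<b$, the remaining mass being placed at $b$. The right derivative of $C(\cdot,\mu)$ at $t<b$ is $2\mu([a,t])-1=g'_+(t)$. Hence $C(\cdot,\mu)-g$ is constant. This constant is zero, because $C(a,\mu)+C(b,\mu)=b-a=g(a)+g(b)$.
\end{proof}

\end{document}
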